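# Polynomial-Time Cuts for Clique Tree Inequalities with Many Handles and Few Non-Simple Teeth per Handle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *clique tree* and *bipartition* inequalities for the symmetric traveling salesman problem extend the comb inequalities to several handles. The known polynomial-time separation algorithms for them require the number of handles to be fixed. We show that a condition on each handle separately is enough to find a cut. For every fixed $k$, we give a polynomial-time algorithm that returns a violated valid inequality whenever the input point violates a clique tree inequality in which each handle meets at most $k$ teeth that are not *$k$-simple*. The $k$-simple teeth include the teeth of simple combs and all teeth that join two handles and meet each in one vertex. The numbers of handles and teeth, their sizes, and the support graph are unrestricted. The inequality returned need not be a clique tree inequality. The algorithm also treats bipartition inequalities with at most $k$ teeth per handle. A second algorithm treats all clique trees whose teeth meet each handle in at most one vertex, provided that no support edge joins two handles inside a tooth.

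*Key words:* traveling salesman problem; cutting planes; separation; clique tree inequalities

## 1. Introduction

Let $(V,E)$ be the complete graph on $n\ge 6$ vertices. The polytope $\mathrm{STSP}(n)$ of the *symmetric traveling salesman problem* is the convex hull of the incidence vectors of its Hamiltonian cycles, or *tours*. For $x\in\mathbb R^E$ and disjoint vertex sets $Y,Z$, let $x(Y:Z)$ be the total value of the edges between them, and put $x(\delta(Y))=x(Y:V\setminus Y)$. We abbreviate $\{i\}$ to $i$ and $Y\setminus\{i\}$ to $Y-i$. Cutting plane methods start from the polytope $\mathrm{SEP}(n)$ of Dantzig et al. [7], defined by

$$x\ge 0,\qquad x(\delta(i))=2\quad(i\in V),\qquad x(\delta(Y))\ge 2\quad(\emptyset\ne Y\subsetneq V).\tag{1}$$

A *bipartition* consists of pairwise disjoint vertex sets called *handles* and pairwise disjoint vertex sets called *teeth*. Each handle $H$ meets an odd number $h(H)\ge3$ of teeth. Each tooth $T$ meets $d(T)\ge1$ handles and is contained in none. The tooth is *pendant* if $d(T)=1$, and its *core* is the set of its vertices that lie in no handle. Put $\beta_T=1$ if the core is nonempty and $\beta_T=d(T)/(d(T)-1)$ otherwise. The *bipartition inequality* of Boyd and Cunningham [1] is

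$$\sum_H x(\delta(H))+\sum_T\beta_T\,x(\delta(T))\ \ge\ \sum_H\bigl(h(H)+1\bigr)+2\sum_T\beta_T.\tag{2}$$

If all cores are nonempty and the intersection graph of the handles and teeth is a tree, then (2) is a *clique tree inequality*. These inequalities induce facets (Grötschel and Pulleyblank [13]), and those with one handle are the comb inequalities. Extra handles add strength: in the graphical relaxation, combs can raise the subtour bound by a factor of at most $10/9$, while the corresponding factor for clique trees is $8/7$ (Goemans [10]).

**Definition 1.1.** Let $k\ge2$. A tooth $T$ with core $C$ is *$k$-simple* if

1. it meets just one handle $H$, and $|T\setminus H|=1$; or
2. it meets every handle in at most one vertex, and $d(T)\le\min\{k,\,2|C|\}$.

A pendant tooth is $k$-simple exactly when $|T\cap H|=1$ or $|T\setminus H|=1$. This is the condition that defines the simple combs of Fleischer, Letchford and Lodi [9], and we call such a tooth *simple pendant*. In a clique tree, a tooth that joins two handles and meets each in one vertex is always $k$-simple.

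**Definition 1.2.** A *cutting algorithm* for a class of inequalities takes a rational point $x^*$ and either returns an inequality that is valid for $\mathrm{STSP}(n)$ and violated by $x^*$, or *accepts* $x^*$. It may accept only if $x^*$ lies in $\mathrm{SEP}(n)$ and satisfies the whole class.

This is the guarantee that a separation algorithm for a superclass provides about the class. It is weaker than exact separation, since the inequality returned may lie outside the class. The closest earlier results are as follows.

- Padberg and Rao [17] separate the 2-matching inequalities in polynomial time by means of minimum odd cuts.
- Carr [4] separates clique tree and bipartition inequalities exactly, in polynomial time, when the numbers of handles and of teeth are both fixed.
- Caprara et al. [3] find maximally violated mod-$k$ cuts. Letchford [15] separates a superclass of the combs when the support graph is planar.
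- Fleischer et al. [9] separate a superclass of the simple combs for arbitrary support graphs. There may be any number of teeth, but there is only one handle.
- Cook et al. [6] separate a superclass of the clique tree inequalities when the support graph is planar and the number of handles is fixed.
- Finet and Drouin-Touchette [8] prove that exact separation of general combs is $\mathcal{NP}$-hard, even for half-integral points of $\mathrm{SEP}(n)$.

For clique trees with an unbounded number of handles there are heuristics (e.g., Padberg and Rinaldi [18]), but we know of no published guarantee of this kind. Our main result provides one.

**Theorem 1.1.** *For each fixed $k\ge2$ there is a polynomial-time cutting algorithm for the class consisting of*

*(a) all clique tree inequalities in which each handle meets at most $k$ teeth that are not $k$-simple; and*

*(b) all bipartition inequalities in which each handle meets at most $k$ teeth that are not simple pendant.*

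The class contains all simple combs. It contains every bipartition inequality with at most $k$ teeth per handle, however many handles there are and however the sets intersect. Already for $k=2$, it contains clique trees in which a handle is joined to arbitrarily many other handles. The theorem has two consequences.

**Corollary 1.1.** *For fixed $k\ge2$ and rational costs, one can compute in polynomial time a linear relaxation of $\mathrm{STSP}(n)$ whose lower bound is at least the bound obtained by adding all inequalities in (a) and (b) to (1).*

**Corollary 1.2.** *Suppose that the algorithm of Theorem 1.1 accepts $x^*$. Consider any clique tree with $r$ handles whose teeth meet each handle in at most one vertex. Then $x^*$ violates (2) by at most $(r-1)/k$, which is less than a fraction $1/(8k)$ of the right-hand side.*

The bound on $d(T)$ in Definition 1.1 can be exchanged for a condition on the support. Call a tooth *simple at $x^*$* if it is simple pendant, or if it meets every handle in at most one vertex and $x^*_{uv}=0$ for any two of its vertices $u,v$ that lie in handles.

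**Theorem 1.2.** *For each fixed $k\ge0$ there is a polynomial-time algorithm that returns a violated valid inequality whenever $x^*$ violates a clique tree inequality in which each handle meets at most $k$ teeth that are not simple at $x^*$.*

Our algorithms never assemble a clique tree. In §2, additional variables divide the slack of each tooth among its handles, so that (2) becomes a sum of inequalities with one handle each. In §3 we derive these inequalities from parity cuts in an auxiliary graph. In §4 we prove the structural result that allows many teeth to be treated by one cut computation. Theorem 1.1 and its corollaries are proved in §5, and Theorem 1.2 in §6. The cases left open are described in §7.

## 2. Bipartition inequalities as sums of handle inequalities

We work in a larger space and project the cuts back. The following lemma is a standard use of the ellipsoid method.

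**Lemma 2.1.** *Let $\mathcal Y$ be a set of vectors $(u,v)$, and let $u^*$ be rational. Suppose that a test, given a rational $v$, either accepts $(u^*,v)$ or returns an inequality of encoding length at most $L$ that is valid for $\mathcal Y$ and violated by $(u^*,v)$. With polynomially many calls to the test and polynomial further work, one can find either an accepted $v$ or an inequality in $u$ alone that is valid for $\mathcal Y$ and violated by $u^*$. The encoding length of that inequality is polynomial in $L$ and the dimensions.*

*Proof.* Nonemptiness of a polyhedron of known facet complexity can be decided, and a point found, in polynomial time from a separation oracle [12, Theorem 6.4.1]. Run this algorithm in $v$-space, answering its queries with the inequalities returned by the test, with $u=u^*$ substituted. Submit any point it outputs to the test as well. Stop if the test accepts or returns an inequality not involving $v$.

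If neither happens, the run is a legitimate run on the polyhedron defined by the returned inequalities, so that polyhedron is empty. Write these inequalities as $Au+Bv\ge g$. By Farkas' lemma, some vertex $\lambda$ of $\{\lambda\ge0:\lambda B=0,\ \lambda\mathbf 1=1\}$ satisfies $\lambda Au^*<\lambda g$. Find one by linear programming and return $\lambda Au\ge\lambda g$. This vertex has at most $\dim v+1$ nonzero entries, and their sizes are bounded in terms of $L$ and $\dim v$. $\square$

We extend the incidence vector $x$ of a tour by two vectors, $f$ and $y$. Extended formulations were used for TSP separation by Carr [5], and $f$ is a version of the familiar multicommodity flow variables (Wong [20]).

For distinct vertices $a,b$, direct both $a$–$b$ paths of the tour from $a$ to $b$, and let $f^{ab}$ be the incidence vector of the resulting arcs. Write $f^{ab}(Y\to Z)$ for its sum over the arcs from $Y$ to $Z$. Every tour satisfies

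$$\begin{gathered}f\ge0,\qquad f^{ab}_{uv}+f^{ab}_{vu}=x_{uv},\qquad f^{ba}_{uv}=f^{ab}_{vu},\\ f^{ab}(V-a\to a)=0,\qquad f^{ab}(V-v\to v)=1\quad(v\ne a,b).\end{gathered}\tag{3}$$

For each undirected path $P$ on five vertices, let $y_P$ indicate whether the tour contains $P$. For $j\in T$, let $\rho_j(T)$ be the sum of $y_P$ over the paths with middle vertex $j$ and no other vertex in $T$. On a tour, $\rho_j(T)=1$ if no other vertex of $T$ lies within two steps of $j$, and $\rho_j(T)=0$ otherwise. In the first case we call $j$ *remote in $T$*.

Put $\sigma(Y)=x(\delta(Y))/2-1$. Suppose that (1) and (3) hold and $\emptyset\neq Y\subseteq V-b$. The flows into and out of $Y$ sum to $x(\delta(Y))$. The outflow exceeds the inflow by two if $a\in Y$, and equals it otherwise. Hence

$$f^{ab}(V\setminus Y\to Y)=\begin{cases}\sigma(Y)&\text{if }a\in Y,\\ \sigma(Y)+1&\text{if }a\notin Y.\end{cases}\tag{4}$$

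**Definition 2.1.** Fix $x\in\mathrm{SEP}(n)$ and a bipartition. A *system of charges* assigns a number $z(T,H)$ to each tooth $T$ and each handle $H$ meeting it, so that

$$\sum_H z(T,H)\le\beta_T\,\sigma(T)\qquad\text{for every tooth }T.\tag{5}$$

The *weight* of $T$ at $H$ is

$$w(T,H)=x(T\cap H:T\setminus H)+2z(T,H)-1.$$

The handle $H$ is *satisfied* if

$$x(\delta(H))+2\sum_T z(T,H)\ge h(H)+1.\tag{6}$$

If every handle is satisfied, then summing (6) and applying (5) gives (2). Also, the edges between $T\cap H$ and $T\setminus H$ form disjoint subsets of $\delta(H)$ as $T$ varies, so

$$x(\delta(H))+2\sum_Tz(T,H)-h(H)\ \ge\ \sum_Tw(T,H).\tag{7}$$

In particular, a handle whose weights sum to at least one is satisfied.

Arguing by parity at each handle is a usual way to prove validity (cf. [6]). What we need in addition is that each handle can be checked without knowing the other handles. For $a\in T\setminus H$ and $b\notin T$, define the *flow charge*

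$$z^{ab}(T,H)=f^{ab}(V\setminus T\to T\cap H).$$

**Lemma 2.2.** *Suppose that (1) and (3) hold.*

*(i) Every tooth can be given flow charges that satisfy (5). If its core is nonempty, one may use any $a$ in the core and any $b\notin T$, the same for all its handles.*

*(ii) If $z(T,H)$ is at least some flow charge, then $w(T,H)\ge\sigma(T\cap H)\ge0$.*

*Proof.* (i) For $a\in T$ and $b\notin T$, equation (4) gives $\sum_{H\not\ni a}z^{ab}(T,H)\le\sigma(T)$. This settles the case of a nonempty core.

Otherwise, let $H_1,\dots,H_d$ be the handles meeting $T$. Choose $a_l\in T\cap H_l$ and $b\notin T$, and put $z(T,H_m)=\min_{l\ne m}z^{a_lb}(T,H_m)$. Then $\sum_{m\ne l}z(T,H_m)\le\sigma(T)$ for every $l$. Summing over $l$ gives (5).

(ii) Put $X=T\cap H$. Since $a,b\notin X$, equation (4) gives

$$\sigma(X)+1=f^{ab}(T\setminus X\to X)+z^{ab}(T,H)\le x(X:T\setminus X)+2z(T,H).\qquad\square$$

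## 3. Parity inequalities for a single handle

The auxiliary graph below is a variant of Tutte's vertex-splitting construction [19]. It plays the part of the odd cut graphs in [17], [2] and [9].

A *signing* of a tour labels, at each vertex $v$, one neighbor with $+$ and the other with $-$. No consistency between different vertices is required. Let $q_{vu}=1$ if $u$ is the $+$ neighbor of $v$, and $q_{vu}=0$ otherwise. Then

$$0\le q_{vu}\le x_{uv}.\tag{8}$$

In the auxiliary graph, the *nodes of* a vertex $v$ are two *terminals* $v^+,v^-$ and a *port* $(v,u)$ for each $u\ne v$. The port $(v,u)$ is joined

- to $v^+$, with weight $q_{vu}$;
- to $v^-$, with weight $x_{uv}-q_{vu}$;
- to the port $(u,v)$, with weight $x_{uv}$. This edge is the *link* of $uv$.

Let $\mathrm{cut}(W)$ be the total weight leaving a node set $W$. For a signed tour, the edges of weight one form disjoint paths that pair up all the terminals, and the other edges have weight zero. Hence $\mathrm{cut}(W)$ has the same parity as the number of terminals in $W$.

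For $U\subseteq V-i$, put

$$\mu_i^+(U)=\sum_{u\in U}(x_{iu}-q_{iu})+\sum_{u\in(V-i)\setminus U}q_{iu},\qquad \mu_i^-(U)=\mu_i^+\bigl((V-i)\setminus U\bigr).$$

Thus $\mu_i^s(U)$ is the cost of separating $i^s$ and the ports $(i,u)$, $u\in U$, from the other nodes of $i$. On a signed tour, it equals $1$ if $i$ has zero or two neighbors in $U$. If $i$ has exactly one neighbor in $U$, it equals $0$ when that neighbor has sign $s$, and $2$ otherwise.

Most teeth of a handle will be expressed by such separations. The others are specified in advance.

**Definition 3.1.** A *frame* is a collection of $p\ge0$ *pieces* with pairwise disjoint vertex sets. Each piece has a nonempty *inner set* $X$ and is of one of three kinds.

- An *open piece* $(X,a,b)$ has vertex set $X$. Here $a,b$ are distinct vertices outside $X$.
- A *closed piece* $(T,X,\zeta)$ has vertex set $T\supsetneq X$. Its *charge* $\zeta$ is an affine function of $(x,y)$ that is a nonnegative integer on every tour, and is positive on every tour with no edge between $X$ and $T\setminus X$.
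- A *special piece* $(T_0,j)$ has vertex set $T_0\supsetneq\{j\}$, inner set $\{j\}$ and charge $\zeta=\rho_j(T_0)$.

A frame has at most one special piece. If it has none, put $T_0=\emptyset$.

A node set $W$ is *admissible* for the frame if

- **(A1)** it contains all nodes of the vertices in the inner sets;
- **(A2)** it contains no node of any other vertex of a closed or special piece;
- **(A3)** for each $v\notin T_0$, it contains all or none of the ports $(v,u)$, $u\in T_0$;
- **(A4)** the number of terminals in it is congruent to $p+1$ modulo two.

Given $W$, the charge $\zeta$ of an open piece $(X,a,b)$ is the sum of $f^{ab}_{uv}$ over those $v\in X$ and $u\notin X$ for which $u\in T_0$ or $(u,v)\in W$. The *parity inequality* of the frame and an admissible $W$ is

$$\mathrm{cut}(W)+2\sum_{\text{pieces}}\zeta\ \ge\ p+1.\tag{9}$$

It is linear in $(x,f,y,q)$.

**Lemma 3.1.** *Every signed tour satisfies (9).*

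*Proof.* All charges are nonnegative integers, so by (A4) the left-hand side is congruent to $p+1$ modulo two. It therefore suffices to show that it is at least $p$. To each piece of charge zero we assign a tour edge whose link leaves $W$.

For a closed piece, take a tour edge between $X$ and $T\setminus X$.

For the special piece, $j$ is not remote. If it has a neighbor in $T_0$, take the edge to that neighbor. Otherwise the tour contains a path $j,v,u$ with $v\notin T_0$ and $u\in T_0-j$. We have $(j,v)\in W$ and $(u,v)\notin W$, while $(v,j)$ and $(v,u)$ lie on the same side by (A3). So the link of $jv$ or of $vu$ leaves $W$.

For an open piece, (4) shows that some arc $uv$ of $f^{ab}$ enters $X$. Since the charge is zero, $u\notin T_0$ and $(u,v)\notin W$. Hence the link of $uv$ leaves $W$, and by (A1) the vertex $u$ lies in no inner set.

These edges are distinct. The edge of a closed piece has both ends in that piece, whereas the edge of every other piece has an end in that other piece. The edge of the special piece has an end in $T_0$, whereas the edge of an open piece does not. Finally, the edge of an open piece meets only one inner set. $\square$

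**Lemma 3.2.** *Given a frame and a rational point satisfying (8), one can find a violated inequality (9), or determine that there is none, in polynomial time.*

*Proof.* As a function of $W$, the left-hand side is a cut function with nonnegative weights, plus a modular function, plus a constant. It is therefore submodular. The sets satisfying (A1)–(A3) form an explicitly given family closed under union and intersection. A submodular function can be minimized in polynomial time over the members of such a family that meet a given set with prescribed parity ([12, §10.4]; see also Goemans and Ramakrishnan [11]). $\square$

Now fix a point $(x,f,y,q)$ satisfying (1), (3) and (8), a system of charges, and a handle $H$. Let $T$ be a tooth meeting $H$.

We say that $T$ *splits* if, for some vertex $i$ and sign $s$, one of $T\cap H$ and $T\setminus H$ equals $\{i\}$, and $\mu_i^s(T-i)\le w(T,H)$.

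A piece *represents* $T$ if its inner set is $T\cap H$ and one of the following holds:

- it is open, with $a\in T\setminus H$, $b\notin T$ and $z^{ab}(T,H)\le z(T,H)$;
- it is closed or special, with vertex set $T$ and charge equal to $z(T,H)$.

**Lemma 3.3.** *Suppose that the pieces of a frame represent $p$ distinct teeth meeting $H$, and that all other teeth meeting $H$ split. If the point satisfies all parity inequalities of the frame, then $H$ is satisfied.*

*Proof.* Start with the set of all nodes of the vertices of $H$. For each of the $h(H)-p$ other teeth $T$, with its $i$ and $s$, move $i^s$ and the ports $(i,u)$, $u\in T-i$, to the opposite side. Call the resulting set $W$.

Since teeth are disjoint, (A1)–(A3) hold. Exactly $h(H)-p$ vertices have one terminal in $W$, and $h(H)$ is odd, so (A4) holds too. The links leaving $W$ are those of $\delta(H)$, except for those between $i$ and $T-i$ in the teeth just used. Summing over these teeth,

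$$\mathrm{cut}(W)=x(\delta(H))+\sum\bigl(\mu_i^s(T-i)-x(i:T-i)\bigr)\le x(\delta(H))+\sum\bigl(2z(T,H)-1\bigr).$$

If an open piece represents $T$, then the vertices of $T\setminus H$ lie outside $T_0$ and have no nodes in $W$. The charge of the piece is therefore at most $z^{ab}(T,H)\le z(T,H)$. Substituting in (9) gives

$$x(\delta(H))+2\sum_Tz(T,H)-(h(H)-p)\ge p+1,$$

which is (6). $\square$

## 4. The structure of light teeth

To apply Lemma 3.3 we need one signing at each vertex that suits all teeth of small weight at that vertex. Fleischer et al. [9] distinguish light from heavy teeth and prove that light teeth with a common root do not cross. We borrow their distinction, but teeth shared between handles require a different argument. Fix $k\ge2$.

**Definition 4.1.** A *rooted tooth* is a triple $\tau=(T,i,R)$ with $i\in T\subsetneq V$ and $R\subseteq T-i$, such that its *body* $S=(T-i)\setminus R$ satisfies

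$$|R|<\min\{k,\,2|S|\}.$$

The vertex $i$ is its *root*. We put

$$\zeta_\tau=\sigma(T)-\sum_{j\in R}\rho_j(T),\qquad \ell_\tau=x(i:T-i)+2\zeta_\tau-1.$$

In the application, each vertex $j\in R$ lies in a different handle, which receives the charge $\rho_j(T)$. One further handle receives the remainder $\zeta_\tau$, and the weight there is $\ell_\tau$.

On a tour, $T$ breaks into $\sigma(T)+1$ maximal paths, which we call *runs*. Each remote vertex of $R$ is a run by itself, and $\zeta_\tau+1$ counts the other runs. Since $S\ne\emptyset$, it follows that $\zeta_\tau$ is a nonnegative integer, and that it is positive if $i$ has no neighbor in $T$. So $(T,\{i\},\zeta_\tau)$ and $(T,T-i,\zeta_\tau)$ are closed pieces.

It also follows that $\ell_\tau$ is a nonnegative integer on every tour, and that it is even exactly when $i$ has one neighbor in $T$. Call $\tau$ *tight* on a tour if $\ell_\tau=0$. Then $T$ consists of remote vertices of $R$ together with one *main run*, which starts at $i$ and contains $S$.

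**Definition 4.2.** Rooted teeth $(T,i,R)$ and $(T',i,R')$ with the same root and with bodies $S,S'$ are *aligned* if $T\cup T'\ne V$ and at least one of $S\subseteq T'$ and $S'\subseteq T$ holds. Otherwise they are *opposed*.

**Theorem 4.1.** *Suppose that two rooted teeth with root $i$ are tight on the same tour. Their main runs leave $i$ along the same edge if and only if they are aligned.*

*Proof.* Let $I$ and $I'$ be the main runs. If they leave $i$ along the same edge, then one contains the other, so $S\subseteq T'$ or $S'\subseteq T$. The other neighbor of $i$ lies in neither $T$ nor $T'$. Thus the rooted teeth are aligned.

Conversely, suppose that they are aligned, say with $S\subseteq T'$, but that $I$ and $I'$ leave $i$ in opposite directions. If the two runs shared a second vertex, they would cover $V$, contrary to $T\cup T'\neq V$. So every vertex of $S$ lies in $T'\setminus I'$ and is remote in $T'$.

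List $i$ and the vertices of $S$ in their order along $I$. All of them lie in $T'$, and all but the first are remote in $T'$. Hence at least two vertices of $I$ lie between consecutive members of the list. These intermediate vertices belong to $R$, so $|R|\ge2|S|$, a contradiction. $\square$

**Example.** Let $\tau=(\{i,j,u\},i,\{j\})$ and $\tau'=(\{i,u,v\},i,\{u\})$. Both are tight, in the same direction, on a tour that contains the path $i,u,v$ and visits $j$ far away. Now take a tour containing the path $v,i,j,u$. Here $u$ has no neighbor in $\{i,u,v\}$. If that were enough to make $u$ remote, both rooted teeth would again be tight, but in opposite directions. This is why remoteness looks two steps along the tour, and hence why (A3) is needed.

**Corollary 4.1.** *For rooted teeth $\tau,\tau'$ with root $i$ and vertex sets $T,T'$, every tour satisfies*

$$\ell_\tau+\ell_{\tau'}\ \ge\ \begin{cases}x(i:T\triangle T')&\text{if they are aligned},\\ 2-x(i:T\triangle T')&\text{if they are opposed}.\end{cases}\tag{10}$$

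*Proof.* The right-hand side is $0$, $1$ or $2$, and has the same parity as the nonnegative left-hand side. So only the case $\ell_\tau=\ell_{\tau'}=0$ needs checking. In that case the right-hand side is zero by Theorem 4.1. $\square$

Taking $\tau=\tau'$ in (10) gives $\ell_\tau\ge0$.

Now fix $x^*\in\mathrm{SEP}(n)$. A rooted tooth is a *candidate* if $x^*(\delta(T))<3k+2$. For fixed $\alpha$, a graph has $\mathcal O(n^{2\alpha})$ cuts of weight at most $\alpha$ times the minimum (Karger and Stein [14]), and they can be listed deterministically in $n^{\mathcal O(\alpha)}$ steps (Nagamochi et al. [16]). The minimum cut of $x^*$ is two, so the candidates can be listed in $n^{\mathcal O(k)}$ steps. Given also a vector $y^*$, a candidate is *light* if $\ell_\tau<1/3$ at $(x^*,y^*)$.

**Lemma 4.1.** *Suppose that $(x^*,y^*)$ satisfies (10) for all pairs of candidates with a common root. Then one can compute in polynomial time a sign $s(\tau)$ for each light candidate, such that every tour has a signing that satisfies*

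$$\mu_i^{s(\tau)}(T-i)\le\ell_\tau\qquad\text{for all light }\tau=(T,i,R).\tag{11}$$

*Proof.* Treat each root $i$ separately. If it has no light candidate, sign its neighbors arbitrarily. Otherwise choose a light candidate $\tau_0$ with root $i$. Put $s(\tau)=+$ and $U_\tau=T-i$ if $\tau$ is aligned with $\tau_0$. Put $s(\tau)=-$ and $U_\tau=V\setminus T$ if not.

We claim that two light candidates with root $i$ have equal signs exactly when they are aligned. On subsets of $V-i$, the function $D(U,U')=x^*(i:U\triangle U')$ satisfies the triangle inequality, and complementing one argument turns $D$ into $2-D$. By (10), $D(T-i,T'-i)$ is less than $2/3$ for an aligned light pair and greater than $4/3$ for an opposed one. Hence $D(U_\tau,U_{\tau_0})<2/3$ for every light $\tau$, and so $D(U_\tau,U_{\tau'})<4/3$ for every light pair. An aligned pair with different signs, or an opposed pair with equal signs, would have $D(U_\tau,U_{\tau'})>4/3$. This proves the claim.

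Take any tour. If some light $\tau$ with root $i$ is tight on it, give the sign $s(\tau)$ to the neighbor of $i$ on the main run, and the opposite sign to the other neighbor. By the claim and Theorem 4.1, all such $\tau$ prescribe the same signs. If there is none, sign arbitrarily.

Now check (11) on this signed tour. If $\ell_\tau=0$, the left-hand side is zero by construction. If $\ell_\tau=1$, then $i$ has zero or two neighbors in $T$, and the left-hand side is one. If $\ell_\tau\ge2$, the inequality holds because the left-hand side never exceeds two. $\square$

## 5. Separation

Given $x^*$, we first check (1) by a minimum cut computation and return any violated constraint. So assume that $x^*\in\mathrm{SEP}(n)$. Call a frame *small* if it consists of

- at most $k$ open pieces, each with $x^*(\delta(X))<6$;
- at most five closed pieces, each of the form $(T,\{i\},\zeta_\tau)$ or $(T,T-i,\zeta_\tau)$ for a candidate $\tau=(T,i,R)$;
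- at most one special piece, with $x^*(\delta(T_0))<3k+2$.

The small frames can be listed in $n^{\mathcal O(k)}$ steps. The algorithm applies Lemma 2.1, with $u=x$ and $v=(f,y)$, to the following test.

> **Test$(x^*,f^*,y^*)$**
>
> 1. Check (3) and $y\ge0$. Return a violated constraint if there is one.
> 2. Check (10) for all pairs of candidates with a common root, including equal pairs. Return a violated inequality if there is one.
> 3. Find the light candidates and compute their signs by Lemma 4.1.
> 4. Apply Lemma 2.1 with $u=(x,f,y)$ and $v=q$. For a proposed $q$, check (8), then (11), then the parity inequalities of every small frame.
> 5. Accept if a $q$ passing these checks is found. Otherwise return the inequality in $(x,f,y)$ given by Lemma 2.1.

In Step 4, $\mathcal Y$ is the set of tours, each signed as in Lemma 4.1. The signings depend on $(x^*,y^*)$, but every tour has one. Since the inequality returned in Step 5 does not involve $q$, it is valid for all tours.

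To analyze acceptance, define an *ownership* of a bipartition as follows. Some of its $k$-simple teeth are each assigned an *owner* among the handles they meet, in such a way that every handle meets at most one tooth owned by a different handle.

**Lemma 5.1.** *Suppose that the test accepts $(x^*,f^*,y^*)$, and consider a bipartition with an ownership. There is a system of charges under which every handle that meets at most $k$ unowned teeth is satisfied, and every other handle violates (6) by at most two.*

*Proof.* Give the unowned teeth the flow charges of Lemma 2.2(i).

Let $T$ be owned by $H$. If $T$ is of the first type in Definition 1.1, let $i$ be the vertex of $T\setminus H$ and let $R=\emptyset$. Otherwise let $i$ be the vertex of $T\cap H$, and let $R$ be the set of vertices of $T$ in other handles. In both cases $\tau=(T,i,R)$ is a rooted tooth.

- If $\tau$ is a candidate, put $z(T,H)=\zeta_\tau$, and put $z(T,H')=\rho_j(T)$ for the handle $H'$ containing $j\in R$. These charges sum to $\sigma(T)$. The weight at $H$ is $\ell_\tau\ge0$. The other weights are at least $-1$, since $y^*\ge0$.
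- If $\tau$ is not a candidate, then $\sigma(T)\ge3k/2\ge3d(T)/2$. Give each handle meeting $T$ the charge $3/2$. All weights of $T$ are then at least two.

This is a system of charges. Fix a handle $H$. Call a tooth meeting $H$ *foreign* if it is owned by another handle; there is at most one. Its weight is at least $-1$, and all other weights at $H$ are nonnegative. By (7), $H$ violates (6) by at most two.

Suppose that $H$ meets at most $k$ unowned teeth and is not satisfied. By (7), its weights sum to less than one. Hence each weight is less than two, and the weights of the non-foreign teeth sum to less than two. It follows that

- every owned tooth meeting $H$ gives a candidate;
- every unowned tooth meeting $H$ has $x^*(\delta(T\cap H))<6$, by Lemma 2.2(ii);
- at most five teeth owned by $H$ are not light.

Represent the unowned teeth by open pieces, the non-light teeth owned by $H$ by closed pieces, and the foreign tooth, if any, by a special piece. These pieces form a small frame. The remaining teeth meeting $H$ are light, and they split by (11) for the vector $q$ found in Step 4. By Lemma 3.3, $H$ is satisfied, a contradiction. $\square$

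**Proof of Theorem 1.1.** Every inequality returned is valid and is violated by $x^*$. Suppose that the algorithm accepts.

For a clique tree as in (a), root the intersection tree at a handle, and let each $k$-simple tooth be owned by its parent. A handle is the parent of all but at most one of its teeth, so this is an ownership. For a bipartition as in (b), let each simple pendant tooth be owned by its only handle. In both cases each handle meets at most $k$ unowned teeth. By Lemma 5.1 every handle is satisfied, so $x^*$ satisfies (2).

There are $\mathcal O(n^5)$ variables, and all inequalities checked have encoding length polynomial in $n$. By Lemma 3.2, each check of a vector $q$ consists of $n^{\mathcal O(k)}$ polynomial-time computations. The two nested applications of Lemma 2.1 therefore take time $n^{\mathcal O(k)}$ times a polynomial in the input length. They also show that the encoding length of the output is bounded by a polynomial in $n$ alone. $\square$

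**Proof of Corollary 1.1.** Let $c$ be the cost vector, and let $\gamma^*$ be the minimum of $cx$ subject to (1) and the inequalities in (a) and (b). For a rational $\gamma$, run the ellipsoid method as in Lemma 2.1, checking $0\le x\le1$ and $cx\le\gamma$ and then calling the cutting algorithm. Either a point is accepted, so that $\gamma^*\le\gamma$, or we obtain polynomially many valid inequalities that imply $cx>\gamma$.

Bisect on $\gamma$ and keep all valid inequalities found. Let $\gamma'$ be the minimum of $cx$ subject to these inequalities and $0\le x\le1$. Once the interval has length $\varepsilon$, we have $\gamma'>\gamma^*-\varepsilon$. The encoding lengths of $\gamma'$ and $\gamma^*$ have a polynomial bound that does not depend on the number of steps. So $\gamma'\ge\gamma^*$ after polynomially many steps. $\square$

**Proof of Corollary 1.2.** Root the tree and assign owners as for (a). An unowned tooth meets at least three handles, so it has at least two children. There are thus at most $(r-1)/2$ unowned teeth. A handle that meets more than $k$ of them is the parent of at least $k$, so there are at most $(r-1)/(2k)$ such handles. By Lemma 5.1, the violation of (2) is at most $(r-1)/k$.

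If there are $t$ teeth, then $r+t-1=\sum_Hh(H)\ge3r$. The right-hand side of (2) is therefore $2r+3t-1\ge8r+2$. $\square$

## 6. Teeth that meet many handles

A tooth that meets many handles can have a large cut, so we can no longer list the teeth themselves. Instead we list their intersections with the neighborhood of the root. The variables $y$ are not used in this section.

Let $(x^*,f^*)$ satisfy (1) and (3). Fix a vertex $i$ and let $N=\{u:x^*_{iu}>0\}$. For distinct $a,b\in N$, let $g^{ab}\in\mathbb R^N$ have as its entries the values of $f^{ab}_{ui}$ at $f^*$. For $U\subseteq N$, let $x^U\in\mathbb R^N$ have entries $x^*_{iu}$ on $U$ and zero elsewhere. The entries of $g^{ab}$ sum to one, and $g^{ab}+g^{ba}=x^N$. In the $\ell_1$-norm, therefore,

$$\|x^U-g^{ab}\|=x^*(i:U)+2g^{ab}(N\setminus U)-1=\|x^{N\setminus U}-g^{ba}\|.\tag{12}$$

**Definition 6.1.** A set $U$ with $\emptyset\ne U\subsetneq N$ is *$i$-light* if $\|x^U-g^{ab}\|<1/3$ for all $a\in U$ and all $b\in N\setminus U$.

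By (12), the complement in $N$ of an $i$-light set is $i$-light. The next lemma is an analogue of the non-crossing theorem of [9, Theorem 3.1].

**Lemma 6.1.** *One can find in polynomial time a chain $\mathcal L_i$ of $i$-light sets that contains $U$ or $N\setminus U$ for every $i$-light set $U$.*

*Proof.* We first list the $i$-light sets. For each ordered pair of distinct $a_0,b_0\in N$, form a tournament on $N$ by directing $a$ to $b$ when

$$\|g^{ab}-g^{a_0b_0}\|<\|g^{ba}-g^{a_0b_0}\|,$$

with ties broken arbitrarily.

Let $U$ be $i$-light, with $a_0\in U$ and $b_0\notin U$, and let $a\in U$ and $b\in N\setminus U$. The left-hand side above is less than $2/3$. The right-hand side is greater than $4/3$, because $\|x^U-x^{N\setminus U}\|=2$. So all arcs between $U$ and $N\setminus U$ leave $U$, and every vertex of $U$ has larger outdegree than every vertex outside it. It thus suffices to test the initial segments of each tournament in order of decreasing outdegree.

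Next, two $i$-light sets $U,U'$ cannot cross in $N$. If they did, a pair $a\in U\cap U'$, $b\in N\setminus(U\cup U')$ would give $\|x^U-x^{U'}\|<2/3$. A pair $a\in U\setminus U'$, $b\in U'\setminus U$ would give $\|x^U-x^{N\setminus U'}\|<2/3$. But these two distances sum to two. Moreover, an $i$-light set has $x^*(i:U)>2/3$, so no three such sets are pairwise disjoint.

If there is no $i$-light set, take $\mathcal L_i$ to be empty. Otherwise let $U_0$ be an inclusion-minimal one, and let $\mathcal L_i$ consist of the $i$-light sets containing $U_0$. Since no $i$-light set $U$ crosses $U_0$, minimality shows that $U$ or $N\setminus U$ contains $U_0$. Two members $U,U'$ of $\mathcal L_i$ intersect, so they are nested or their union is $N$. In the latter case $U_0$, $N\setminus U$ and $N\setminus U'$ would be pairwise disjoint. Hence $\mathcal L_i$ is a chain. $\square$

**Proof of Theorem 1.2.** As before, assume that $x^*\in\mathrm{SEP}(n)$. We describe a test for $(x^*,f^*)$. It first checks (3) and computes the chains.

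For each $i$, order $V-i$ so that the members of $\mathcal L_i$ are initial segments. Sign every tour by giving $+$ to the earlier neighbor of $i$. The signed tours then satisfy

$$\mu_i^+(L)\ \le\ x(i:L)+2f^{ab}\bigl((V-i)\setminus L\to i\bigr)-1\tag{13}$$

for all $L\in\mathcal L_i$ and all distinct $a,b\ne i$. Indeed, both sides equal one if $i$ has zero or two neighbors in $L$. Otherwise the left-hand side is zero and the right-hand side is nonnegative.

The test uses Lemma 2.1 to search for a $q$ that satisfies (8), (13), and the parity inequalities of all frames consisting of at most $k+3$ open pieces with $x^*(\delta(X))<4$. It accepts if it finds one, and otherwise returns the resulting inequality in $(x,f)$. A second application of Lemma 2.1 eliminates $f$. The whole algorithm takes polynomial time and returns only valid violated inequalities.

Suppose that the test accepts $(x^*,f^*)$. Since $x^*_{iu}$ and $q_{iu}$ vanish for $u\notin N$, we have $\mu_i^-(U)=\mu_i^+(N\setminus U)$. By (12) and (13), every $i$-light set $U$ has a sign $s$ with

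$$\mu_i^s(U)\le\|x^U-g^{ab}\|\qquad(a\in U,\ b\in N\setminus U).\tag{14}$$

Take a clique tree as in the theorem and root it at a handle. Give the teeth that are not simple at $x^*$ the flow charges of Lemma 2.2(i). Let $T$ be simple at $x^*$, with parent $H$. There are two cases.

*Case 1: $T\cap H=\{i\}$.* Put $U=N\cap T$. By the support condition, $U$ lies in the core of $T$. If $\emptyset\ne U\ne N$, choose $a\in U$ and $b\in N\setminus U$ to maximize $\|x^U-g^{ab}\|$, and use the flow charges $z^{ab}$ for all handles meeting $T$. By (12), $w(T,H)$ equals this maximum. If $U=\emptyset$ or $U=N$, use any $a$ in the core and any $b\notin T$. Then $w(T,H)=1$.

*Case 2: $T$ is pendant, $|T\cap H|>1$ and $T\setminus H=\{i\}$.* Put $U=N\cap T$ and $z(T,H)=\sigma(T)$. By (4), this charge is at least every flow charge. It is also at least $f^{ab}(V\setminus T\to i)$ for all $a\in T-i$ and $b\notin T$. Hence $w(T,H)\ge1$ if $U=\emptyset$ or $U=N$. Otherwise $w(T,H)\ge\|x^U-g^{ab}\|$ for all $a\in U$ and $b\in N\setminus U$.

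The charges satisfy (5). In both cases, $w(T,H)<1/3$ implies that $U$ is $i$-light. Then $T$ splits at $H$, by (14) and the equality $\mu_i^s(T-i)=\mu_i^s(U)$.

Suppose that a handle $H$ is not satisfied. Its weights are nonnegative by Lemma 2.2(ii), and they sum to less than one by (7). So at most two of them are $1/3$ or more, and every tooth meeting $H$ has $x^*(\delta(T\cap H))<4$. Represent by open pieces the parent of $H$ (if any), the teeth that are not simple at $x^*$, and the teeth of weight at least $1/3$. This uses at most $k+3$ pieces, and all other teeth meeting $H$ split. Lemma 3.3 now gives a contradiction. Thus every handle is satisfied, and (2) holds at $x^*$. $\square$

## 7. Concluding remarks

We have shown that a point violating a clique tree inequality can be cut off in polynomial time, whatever the number of handles, provided that each handle meets a bounded number of teeth that are not $k$-simple. In the sense of Definition 1.2, this extends both the simple comb theorem of Fleischer et al. [9] and the theorem of Carr [4]. Unlike those results, ours does not give exact separation for an explicitly described family. It also relies on the ellipsoid method and is not meant for practical use in its present form.

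We have not settled the full class of clique trees whose teeth meet each handle in at most one vertex. A violated inequality of this kind can escape both algorithms only if some handle meets more than $k$ teeth that are not $k$-simple, and some handle meets more than $k$ teeth containing a support edge between two handles. Corollary 1.2 then bounds its violation.

The obstacle is concrete. Theorem 4.1 fails without the condition $|R|<2|S|$. The triples $(\{i,j,j',u\},i,\{j,j'\})$ and $(\{i,u,v\},i,\{u\})$ are tight in the same direction on a tour that contains $i,u,v$ and on which $j$ and $j'$ are remote. They are tight in opposite directions on a long tour that contains $v,i,j,j',u$. It would be interesting to know whether the full class has a polynomial-time cutting algorithm. The same question arises, on general support graphs, for path and star inequalities with few teeth and many handles. Their handles are nested, so the flow charges of §2 no longer add up as (5) requires.

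## References

[1] Boyd, S. C., W. H. Cunningham. 1991. Small travelling salesman polytopes. *Math. Oper. Res.* **16** 259–271.

[2] Caprara, A., M. Fischetti. 1996. $\{0,\frac12\}$-Chvátal-Gomory cuts. *Math. Programming* **74** 221–235.

[3] Caprara, A., M. Fischetti, A. N. Letchford. 2000. On the separation of maximally violated mod-$k$ cuts. *Math. Programming* **87** 37–56.

[4] Carr, R. 1997. Separating clique trees and bipartition inequalities having a fixed number of handles and teeth in polynomial time. *Math. Oper. Res.* **22** 257–265.

[5] Carr, R. 2004. Separation algorithms for classes of STSP inequalities arising from a new STSP relaxation. *Math. Oper. Res.* **29** 80–91.

[6] Cook, W. J., D. G. Espinoza, M. Goycoolea. 2010. Generalized domino-parity inequalities for the symmetric traveling salesman problem. *Math. Oper. Res.* **35** 479–493.

[7] Dantzig, G. B., D. R. Fulkerson, S. M. Johnson. 1954. Solution of a large-scale traveling-salesman problem. *Oper. Res.* **2** 393–410.

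[8] Finet, Y., V. Drouin-Touchette. 2026. Separating comb inequalities is NP-hard. arXiv:2610.09065.

[9] Fleischer, L. K., A. N. Letchford, A. Lodi. 2006. Polynomial-time separation of a superclass of simple comb inequalities. *Math. Oper. Res.* **31** 696–713.

[10] Goemans, M. X. 1995. Worst-case comparison of valid inequalities for the TSP. *Math. Programming* **69** 335–349.

[11] Goemans, M. X., V. S. Ramakrishnan. 1995. Minimizing submodular functions over families of sets. *Combinatorica* **15** 499–513.

[12] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[13] Grötschel, M., W. R. Pulleyblank. 1986. Clique tree inequalities and the symmetric travelling salesman problem. *Math. Oper. Res.* **11** 537–569.

[14] Karger, D. R., C. Stein. 1996. A new approach to the minimum cut problem. *J. ACM* **43** 601–640.

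[15] Letchford, A. N. 2000. Separating a superclass of comb inequalities in planar graphs. *Math. Oper. Res.* **25** 443–454.

[16] Nagamochi, H., K. Nishimura, T. Ibaraki. 1997. Computing all small cuts in an undirected network. *SIAM J. Discrete Math.* **10** 469–481.

[17] Padberg, M. W., M. R. Rao. 1982. Odd minimum cut-sets and $b$-matchings. *Math. Oper. Res.* **7** 67–80.

[18] Padberg, M. W., G. Rinaldi. 1990. Facet identification for the symmetric traveling salesman polytope. *Math. Programming* **47** 219–257.

[19] Tutte, W. T. 1954. A short proof of the factor theorem for finite graphs. *Canad. J. Math.* **6** 347–352.

[20] Wong, R. T. 1980. Integer programming formulations of the traveling salesman problem. *Proc. IEEE Internat. Conf. on Circuits and Computers*, 149–152.
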